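# Global Planning When the Sparse Linear Program Is Correct for Only One Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse linear programs for discounted Markov decision processes (MDPs) replace the transition function by mixtures of $m$ core distributions. We consider the case, left open by Neu and Okolo (2022), in which this reduction is only known to keep the occupancy measure of one good policy feasible. We show that this suffices for global planning if that policy belongs to a known finite class $\Pi$. Given a simulator and samples from the core distributions, our planner returns a member of $\Pi$ whose expected return is at most $\varepsilon$ below that of the good policy. With $X$ states, $A$ actions and discount factor $\gamma$, it makes $\mathrm{poly}(m,A,\frac1{1-\gamma},\frac1\varepsilon)\cdot\log|\Pi|\cdot\log X$ queries in expectation. It needs no value-function class and evaluates no transition probabilities. The dependence on $X$ disappears for linear softmax policies with bounded features and parameters, but it cannot be removed in general. We construct two-action MDPs in which every simulator-based planner needs $\Omega(\log X)$ queries, although all other parameters are polynomial in $\log\log X$. Planners that only sample trajectories from the initial state and the core pairs can need $X^{\Omega(1)}$ queries. These results concern queries only, and our planner is not computationally efficient.

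**Keywords:** Markov decision processes, linear programming, core sets, agnostic policy search, query complexity

## 1. Introduction

Linear programming has been used to solve MDPs since Manne (1960), and much later work asks how far the linear program (LP) can be shrunk while remaining useful. One successful reduction keeps only the transitions out of a few *core* states and interpolates the rest (Lakshminarayanan et al., 2017; Shariff and Szepesvári, 2020). Neu and Okolo (2022) apply this idea to the state-action LP of Mehta and Meyn (2009). Their aim is *global* planning, in which one round of computation yields a policy that runs without further calls to a simulator.

Guarantees for such reductions assume that a feature map describes either the dynamics or a value function throughout the state space. One would prefer to assume only that the reduction is right for a good policy. Neu and Okolo raise this possibility at the end of their Section 4.1. They split the transition function as $P=\Phi W+\Sigma$ and consider the case $\Sigma^\mathsf{T}u^*=0$, in which the optimal occupancy measure $u^*$ remains feasible. Their bound gives no guarantee in this case, because it involves the model error under the LP's own solution, which may exploit the flaws of the model.

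The condition $\Sigma^\mathsf{T}u^*=0$ is weak. It constrains a single policy, and only on average. The model may be badly wrong at the pairs that this policy visits, as long as the errors cancel. We determine what the condition is worth to a planner that has a policy class, a simulator, and samples from the model at the core pairs.

- **It is sufficient (Theorem 3).** In expectation, our planner competes with every policy $\pi$ in a finite class up to an error of $\frac{\gamma}{1-\gamma}\|\Sigma^\mathsf{T}u^\pi\|_1+\varepsilon$. This is the error term of Neu and Okolo, with the comparator in place of the LP's solution. The number of queries is logarithmic in the numbers of policies and states, and polynomial in the other parameters.
- **The logarithm of the number of states is necessary in general (Theorem 8a).** This holds even with two actions, an optimal policy in the class, and $\Sigma^\mathsf{T}u^*=0$ exactly. For bounded linear softmax policies, the bound is independent of the number of states (Corollary 6).
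- **Trajectories alone are not enough (Theorem 8b).** If the planner can restart only at the initial state and the core pairs, the cost can be a power of the number of states.

The main obstacle for the upper bound is that a rollout evaluates only one policy, while the class may be exponentially large. From a given state, we roll out a few random policies and then assign a *surrogate* value to every policy in the class. Each surrogate value may be wrong. They need only have the right correlations with the policies' action probabilities. Two identities for the Lagrangian of the LP show that this is enough to drive exponential weights over the class.

## 2. Preliminaries

We consider a discounted MDP $(\mathcal X,\mathcal A,r,P,\gamma)$ with $X$ states, $A$ actions, rewards in $[0,1]$ and initial distribution $\nu_0$. We write $\mathcal Z=\mathcal X\times\mathcal A$ and $H=1/(1-\gamma)$, and use $\Delta_S$ for the distributions on a set $S$. For $V\in\mathbb R^X$, let $(PV)(x,a)=\sum_{x'}P(x'|x,a)V(x')$ and $(EV)(x,a)=V(x)$. For a state distribution $\nu$ and a stationary policy $\pi$, let $(\nu\circ\pi)(x,a)=\nu(x)\pi(a|x)$.

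The policy $\pi$ has a value function $V^\pi\in[0,H]^X$ and an occupancy measure $u^\pi\in\Delta_{\mathcal Z}$, which satisfies

$$E^\mathsf{T}u^\pi=(1-\gamma)\nu_0+\gamma P^\mathsf{T}u^\pi. \tag{1}$$

Its normalized return is $J(\pi)=\langle u^\pi,r\rangle=(1-\gamma)\langle\nu_0,V^\pi\rangle\in[0,1]$.

Let $\varphi:\mathcal Z\to\mathbb R^d$ be a feature map with matrix $\Phi$. The pairs $z_1,\dots,z_m$ form a *core set* if every feature vector is a convex combination $\varphi(z)=\sum_i b(i|z)\varphi(z_i)$. The reduced LP of Neu and Okolo (2022) is

$$\begin{aligned}\max_{\lambda\in\Delta_{[m]},\,u\in\Delta_{\mathcal Z}}\quad&\textstyle\sum_i\lambda_i r(z_i)\\ \text{subject to}\quad&\textstyle E^\mathsf{T}u=(1-\gamma)\nu_0+\gamma\sum_i\lambda_i\nu_i,\qquad \Phi^\mathsf{T}u=\sum_i\lambda_i\varphi(z_i).\end{aligned} \tag{2}$$

The *core distributions* are $\nu_i=P(\cdot|z_i)$. In the misspecified version of the LP they are $\nu_i=\widehat P(\cdot|z_i)$, where $\widehat P=\Phi W$ is a transition model with error $\Sigma=P-\widehat P$. Our upper bound allows arbitrary $\nu_1,\dots,\nu_m\in\Delta_{\mathcal X}$ and measures their quality as follows.

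**Definition 1** *The infeasibility of a policy $\pi$ is*
$$\zeta(\pi)=\min_{\lambda\in\Delta_{[m]}}\Big\|P^\mathsf{T}u^\pi-\sum_{i=1}^m\lambda_i\nu_i\Big\|_1 .$$

Comparing (1) with (2) shows that $\zeta(\pi)=0$ whenever $u^\pi$ is feasible in the reduced LP. In the misspecified version, the choice $\lambda_i=\sum_zu^\pi(z)b(i|z)$ gives $\sum_i\lambda_i\nu_i=\widehat P^\mathsf{T}u^\pi$, so

$$\zeta(\pi)\le\|\Sigma^\mathsf{T}u^\pi\|_1. \tag{3}$$

**Assumption 1** *(Sampling access) With one query, the planner can draw a state from any of $\nu_0,\dots,\nu_m$, or choose a pair $(x,a)$ and observe $r(x,a)$ and a draw from $P(\cdot|x,a)$.*

When $\nu_i=P(\cdot|z_i)$, this is just a simulator. Some access to the model is needed, since every MDP satisfies $\Sigma^\mathsf{T}u^*=0$ for the model whose rows all equal $P^\mathsf{T}u^*$.

**Assumption 2** *(Policy class) The planner is given a finite class $\Pi$ of stationary policies.*

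Some restriction of this kind is also needed. If every pair leads to the uniform distribution, then $\zeta\equiv0$ with $m=1$, yet the rewards can hide a separate best action at every state. We do not require $\Pi$ to contain an optimal policy.

Each pair $(x,a)$ defines a function $\pi\mapsto\pi(a|x)$ on $\Pi$. We let $K$ denote the number of distinct functions of this form, so that $K\le XA$.

## 3. A Planner with Surrogate Values

Our planner does not solve (2). It searches over points that satisfy the first constraint of (2), and scores them with the Lagrangian of the unreduced LP,

$$\mathcal L(u,V)=\langle u,\,r+\gamma PV-EV\rangle+(1-\gamma)\langle\nu_0,V\rangle .$$

We rely on the well-known fact that the Lagrangian equals the return as soon as either of its arguments is correct.

**Lemma 2** *For every policy $\pi$, every $\nu\in\Delta_{\mathcal X}$ and every $V\in\mathbb R^X$,*
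$$\mathcal L(\nu\circ\pi,V^\pi)=J(\pi)=\mathcal L(u^\pi,V).$$

**Proof** The Bellman equation for $\pi$ makes the first term of $\mathcal L(\nu\circ\pi,V^\pi)$ vanish. In $\mathcal L(u^\pi,V)$, the terms containing $V$ cancel by (1). ■

**Candidates.** Fix $\varepsilon\in(0,1]$. Let $\Lambda$ consist of the points of $\Delta_{[m]}$ whose coordinates are multiples of $1/\lceil4mH/\varepsilon\rceil$. Every point of $\Delta_{[m]}$ is within $\ell_1$-distance $\varepsilon/(4H)$ of $\Lambda$, and $|\Lambda|\le(17H/\varepsilon)^m$. A *candidate* is an element $c=(\pi_c,\lambda_c)$ of $\mathcal C=\Pi\times\Lambda$, and we set $N=|\mathcal C|$. With $\alpha_0(c)=1-\gamma$ and $\alpha_i(c)=\gamma\lambda_{c,i}$ for $i\ge1$, the candidate predicts the occupancy measure

$$u_c=\Big(\sum_{i=0}^m\alpha_i(c)\nu_i\Big)\circ\pi_c .$$

**Tests.** For $0\le i\le m$ and $(x,a)\in\mathcal Z$, define the *test* $f_{i,x,a}:\mathcal C\to[0,1]$ by $f_{i,x,a}(c)=\alpha_i(c)\pi_c(a|x)$. The set $\mathcal F$ of tests has at most $(m+1)K$ elements. Let $\mathbb E_{i,a}$ denote expectation over $x\sim\nu_i$ and $x'\sim P(\cdot|x,a)$. For every $c$ and $V$, the definitions give

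$$\sum_{i,a}\mathbb E_{i,a}\big[f_{i,x,a}(c)\big]=1, \tag{4}$$

$$\mathcal L(u_c,V)=\sum_{i,a}\mathbb E_{i,a}\Big[f_{i,x,a}(c)\big(r(x,a)+\gamma V(x')-\mathbb I_{\{i\ne0\}}V(x)\big)\Big]. \tag{5}$$

For $p\in\Delta_{\mathcal C}$ and $f:\mathcal C\to\mathbb R$, write $p[f]=\sum_cp(c)f(c)$. With $D=(m+1)A$, the parameters of the planner are

$$\iota=\log\frac{32(m+1)KH}{\varepsilon},\quad n=\Big\lceil\frac{2^{12}DH^2\iota}{\varepsilon^2}\Big\rceil,\quad \eta=\frac{\varepsilon}{4DH^2},\quad T=\Big\lceil\frac{16DH^2\log(2N)}{\varepsilon^2}\Big\rceil .$$

**The subroutine $\mathrm{Surrogate}(p,y)$.** Its inputs are $p\in\Delta_{\mathcal C}$ and a state $y$.

1. Independently for $j=1,\dots,n$, draw $c_j\sim p$ and run $\pi_{c_j}$ from $y$, stopping after each step with probability $1-\gamma$. Let $Y_j$ be the last reward observed.
2. Using a fixed rule, select $v\in[0,1]^{\mathcal C}$ that satisfies the linear constraints
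$$\Big|p[fv]-\frac1n\sum_{j=1}^nf(c_j)Y_j\Big|\le\tau_f:=\sqrt{\frac{2p[f]\iota}{n}}+\frac\iota n\qquad\text{for all }f\in\mathcal F. \tag{6}$$
If there is no such vector, let $v=0$.
3. Return $Hv$.

**The planner.** Let $p_1$ be uniform on $\mathcal C$. For $t=1,\dots,T$:

1. Draw $(i,a)$ uniformly from $\{0,\dots,m\}\times\mathcal A$. Then draw $x\sim\nu_i$ and $x'\sim P(\cdot|x,a)$.
2. Compute $\widehat V=\mathrm{Surrogate}(p_t,x)$ and $\widehat V'=\mathrm{Surrogate}(p_t,x')$.
3. For every candidate $c$, set
$$g_t(c)=D\,f_{i,x,a}(c)\big(r(x,a)+\gamma\widehat V'(c)-\mathbb I_{\{i\ne0\}}\widehat V(c)\big),\qquad p_{t+1}(c)\propto p_t(c)e^{\eta g_t(c)} .$$

Finally, draw $t$ uniformly from $\{1,\dots,T\}$ and $c\sim p_t$, and output $\widehat\pi=\pi_c$.

The subroutine is deliberately not told how its input state was reached. Its expected output is therefore a function of the state alone, as the second identity of Lemma 2 requires. In exchange, it must pass every test, although only one is used in a given round. This is the source of the factor $\log K$.

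## 4. Query Complexity Bounds

We analyze the planner in Section 4.1. In Section 4.2 we show that neither its dependence on the number of states nor its use of several rollouts from one state can be avoided in general.

### 4.1 Upper bound

**Theorem 3** *Under Assumptions 1 and 2, the planner returns a policy $\widehat\pi\in\Pi$ with*
$$\mathbb E\big[J(\widehat\pi)\big]\ \ge\ \max_{\pi\in\Pi}\Big\{J(\pi)-\frac{\gamma\,\zeta(\pi)}{1-\gamma}\Big\}-\varepsilon .$$
*Its expected number of queries is*
$$O\Big(\frac{m^2A^2H^5}{\varepsilon^4}\Big(\log|\Pi|+m\log\frac{17H}{\varepsilon}\Big)\log\frac{2mKH}{\varepsilon}\Big),\qquad\text{where }K\le XA.$$

In particular, suppose that $\Pi$ contains an optimal policy with occupancy measure $u^*$. By (3), the expected suboptimality is at most $\frac{\gamma}{1-\gamma}\|\Sigma^\mathsf{T}u^*\|_1+\varepsilon$.

The proof uses two lemmas, one for each identity in Lemma 2. The first says that an accurate candidate scores well whatever values it is assigned.

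**Lemma 4** *For every $\pi\in\Pi$ there is a candidate $c$ such that, for all $V\in[0,H]^X$,*
$$\mathcal L(u_c,V)\ge J(\pi)-\gamma H\zeta(\pi)-\varepsilon/4 .$$

**Proof** Take $c=(\pi,\lambda)$, where $\lambda\in\Lambda$ is closest to a minimizer in Definition 1. The measures $u_c$ and $u^\pi$ are built from the same policy, so (1) gives
$$\|u_c-u^\pi\|_1=\gamma\Big\|\sum_i\lambda_i\nu_i-P^\mathsf{T}u^\pi\Big\|_1\le\gamma\zeta(\pi)+\frac{\varepsilon}{4H}.$$
Since $1+\gamma H=H$, we have $\|r+\gamma PV-EV\|_\infty\le H$. Hence $\mathcal L(u_c,V)\ge\mathcal L(u^\pi,V)-H\|u_c-u^\pi\|_1$, and Lemma 2 finishes the proof. ■

The second lemma says that surrogate values cannot inflate the average score by much.

**Lemma 5** *Fix $p\in\Delta_{\mathcal C}$, and let $\overline V^{\,p}_c(y)\in[0,H]$ be the expectation of coordinate $c$ of $\mathrm{Surrogate}(p,y)$. Then*
$$\sum_cp(c)\,\mathcal L\big(u_c,\overline V^{\,p}_c\big)\le\sum_cp(c)J(\pi_c)+\varepsilon/4 .$$

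**Proof** Fix a state $y$ and let $v^\circ(c)=V^{\pi_c}(y)/H$. Geometric stopping gives $\mathbb E[Y_j|c_j]=v^\circ(c_j)$. For each test $f$, the variables $f(c_j)Y_j$ are therefore i.i.d. in $[0,1]$, with mean $p[fv^\circ]$ and variance at most $p[f]$. By Bernstein's inequality and a union bound, $v^\circ$ satisfies (6) except with probability $2|\mathcal F|e^{-\iota}\le\varepsilon/(16H)$.

When $v^\circ$ satisfies (6), so does the selected vector $v$, and then $|p[f(v-v^\circ)]|\le2\tau_f$. Otherwise we use $|p[f(v-v^\circ)]|\le p[f]$. Taking expectations shows that, for every state $y$ and every test $f$,

$$\Big|\sum_cp(c)f(c)\big(\overline V^{\,p}_c(y)-V^{\pi_c}(y)\big)\Big|\le2H\tau_f+\frac{\varepsilon}{16}\,p[f]. \tag{7}$$

By Lemma 2, $J(\pi_c)=\mathcal L(u_c,V^{\pi_c})$ for every candidate. Expand both Lagrangians using (5), and apply (7) with $f=f_{i,x,a}$ at $y=x'$ and at $y=x$. This gives

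$$\begin{aligned}\sum_cp(c)\Big(\mathcal L\big(u_c,\overline V^{\,p}_c\big)-J(\pi_c)\Big)&\le\sum_{i,a}\mathbb E_{i,a}\Big[4H\tau_{f_{i,x,a}}+\frac\varepsilon8\,p[f_{i,x,a}]\Big]\\&\le4H\Big(\sqrt{\frac{2D\iota}{n}}+\frac{D\iota}{n}\Big)+\frac\varepsilon8 .\end{aligned}$$

The second line uses (4) and the Cauchy–Schwarz inequality over the $D$ pairs $(i,a)$. By the choice of $n$, the first term is at most $(\sqrt2/16+1/1024)\,\varepsilon\le\varepsilon/8$. ■

**Proof of Theorem 3** Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Given also $(i,a,x,x')$, the means of $\widehat V(c)$ and $\widehat V'(c)$ are $\overline V^{\,p_t}_c(x)$ and $\overline V^{\,p_t}_c(x')$. Moreover, $|g_t(c)|\le DHf_{i,x,a}(c)$. Equations (5) and (4) thus yield
$$\mathbb E_t[g_t(c)]=\mathcal L\big(u_c,\overline V^{\,p_t}_c\big),\qquad\mathbb E_t[g_t(c)^2]\le DH^2 .$$

Since $|\eta g_t|\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$, every candidate $c$ satisfies
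$$\eta\sum_{t=1}^Tg_t(c)-\log N\le\sum_{t=1}^T\log p_t\big[e^{\eta g_t}\big]\le\eta\sum_{t=1}^Tp_t[g_t]+\eta^2\sum_{t=1}^Tp_t[g_t^2].$$

Fix $\pi\in\Pi$ and take $c$ from Lemma 4. Divide by $\eta T$ and take expectations, using Lemma 4 on the left and Lemma 5 on the right:
$$J(\pi)-\gamma H\zeta(\pi)-\frac\varepsilon4-\frac{\log N}{\eta T}\le\mathbb E[J(\widehat\pi)]+\frac\varepsilon4+\eta DH^2 .$$
Both $\log N/(\eta T)$ and $\eta DH^2$ are at most $\varepsilon/4$, which proves the guarantee.

A rollout makes $H$ queries in expectation, so the expected total is $T(2+2nH)$. This is of the stated order. ■

The number of states enters only through $K$, which is often much smaller than $XA$. For instance, suppose that the policies are deterministic and that the sets $\{\pi\in\Pi:\pi(x)=a\}$ form a class of VC dimension $d^*$. Sauer's lemma then gives $\log K\le d^*\log(|\Pi|+1)$. The next two corollaries are proved in Appendix A.1.

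**Corollary 6** *(Softmax policies) Suppose that Assumption 1 holds and $\|\varphi(z)\|_2\le1$ for all $z$. Let $\pi_\theta(a|x)\propto e^{\langle\varphi(x,a),\theta\rangle}$ and $\Theta\ge1$. The performance guarantee of Theorem 3 can be attained for the class $\{\pi_\theta:\|\theta\|_2\le\Theta\}$ with*
$$\widetilde O\big(m^2A^3H^5d(d+m)/\varepsilon^4\big)$$
*expected queries. The hidden factor is polylogarithmic in $m,H,\Theta$ and $1/\varepsilon$, and does not depend on $X$.*

Under a coverage condition on the comparator alone, the core pairs can be drawn at random and no features are needed.

**Corollary 7** *(Random core pairs) Suppose that $\pi\in\Pi$ satisfies $u^\pi\le C\xi$ for a distribution $\xi\in\Delta_{\mathcal Z}$ that the planner can sample. Suppose also that $P(\cdot|z)\le C'\nu$ for some $\nu\in\Delta_{\mathcal X}$ and all $z$ with $u^\pi(z)>0$. Draw $m=\lceil4CC'H^2/\varepsilon^2\rceil$ independent pairs $z_i\sim\xi$ and let $\nu_i=P(\cdot|z_i)$. Then the planner achieves $\mathbb E[J(\widehat\pi)]\ge J(\pi)-2\varepsilon$.*

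### 4.2 Lower bounds

We first note that the factor $H$ in front of $\zeta$ is close to the best possible. Take a binary tree of depth $s\ge2$ in which one secret path leads to an absorbing state with reward $1$, and all other rewards are $0$. Let $\Pi$ consist of the $2^s$ paths, let $\nu_1$ be the point mass at the rewarding state, and let $H\ge10s$. The optimal policy has return at least $0.9$ and infeasibility $\zeta\le2s/H$. A planner with $q\le2^s/4$ queries follows a uniformly random secret path with probability at most $(q+1)2^{-s}\le1/2$. Its loss is therefore at least $0.45\ge H\zeta/(5s)$.

Our main lower bound concerns the case $\zeta=0$. A *trajectory planner* makes each query at the initial state, at a core pair, or at the state returned by its previous query. It then outputs a possibly history-dependent policy.

**Theorem 8** *For every sufficiently large integer $s$ there are two finite families of MDPs with the following properties. Within a family, the members differ only in their transition functions. They share two actions, a discount factor with $H=O(s^4)$, a feature map of dimension $d=2s+2$, a core set of $m=d$ pairs, rewards that are linear in the features, and a class $\Pi$ of $2^s$ deterministic policies.*

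*In each member, $\Pi$ contains an optimal policy $\pi^*$ with*
$$J(\pi^*)\ge9/10\qquad\text{and}\qquad\Sigma^\mathsf{T}u^{\pi^*}=0,$$
*where $\Sigma$ is the error of the linear model that agrees with $P$ at the core pairs. Moreover:*

*(a) The first family has $\log X=\Theta(2^s)$. Any planner that makes at most $2^s/500$ simulator queries in expectation on every member has expected return at most $1/5$ on some member. This holds even if it acts by an arbitrary history-dependent rule and makes some of its queries while acting.*

*(b) The second family has $X=2^{O(s)}$, and the same conclusion holds for trajectory planners.*

Part (a) rules out any bound that is polynomial in $m,d,A,H,\log|\Pi|$ and $1/\varepsilon$ alone. Together with Theorem 3, it shows that the query complexity of the first family is $\log X$, up to a factor polynomial in $\log\log X$. On the second family, our planner needs $\mathrm{poly}(s)$ queries, whereas trajectory planners need $\Omega(2^s)$.

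We outline the argument here and give the full proof in Appendices A.2 and A.3.

**Proof sketch** In each of many rounds, the agent receives a hidden table indexed by $s$-bit words, spells a word, and collects that entry of the table. A secret word $k$ is slightly favored. Ordinarily, samples from the optimal state distribution would reveal $k$ letter by letter, working backwards from the end of the word.

To prevent this, we let the optimal policy make trades that cost it nothing. Trade $j$ replaces a table that depends on $j$ letters by one that depends on $j-1$ letters, together with a fine for misspelling letter $j$. The effects of the trades telescope, and only the fines still carry information about $k$. Each fine involves a single letter. The optimal state distribution is therefore essentially a mixture of fixed distributions, with $k$ encoded in the mixture weights. Sampling the components does not reveal these weights. ■

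## 5. Related work

Reductions of the LP by constraint sampling (de Farias and Van Roy, 2004) and by core sets (Lakshminarayanan et al., 2017; Shariff and Szepesvári, 2020; Neu and Okolo, 2022) give guarantees in terms of how well the features approximate an optimal value function. Neu and Okolo (2023) give a computationally efficient global planner. They measure the error of the core interpolation only under the optimal occupancy measure, but require the features to be nearly closed under the Bellman operators of all policies. Theorem 3 assumes nothing about value functions, and gives up computational efficiency.

Another line of work approximates the occupancy measure directly. Abbasi-Yadkori et al. (2019) compete with the occupancy measures in a linear class, given the entries of the basis and of its image under $P^\mathsf{T}$. Huang et al. (2023) use density features in MDPs of exactly low rank. Bas-Serrano and Neu (2020) show that a relaxed LP can yield a poor policy even when both optimal LP variables are realizable. These works evaluate the basis pointwise, while we only sample it. Theorem 8 is specific to sampling access and says nothing about planners that can evaluate transition probabilities.

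The closest results concern policy search. Without structural assumptions, trajectory trees handle any policy class at a cost exponential in the horizon (Kearns et al., 1999). Given samples from the comparator's own state distribution, polynomially many queries suffice to compete with it, generally through a policy outside the class (Bagnell et al., 2003; Ross and Bagnell, 2014). This corresponds to knowing the mixture weights, and trying all weights on a grid costs a factor exponential in $m$. A reset distribution that merely covers the comparator does not suffice for learning from trajectories (Krishnamurthy et al., 2025; Li, 2026). Krishnamurthy et al. also prove a positive result for Block MDPs, given a local simulator and a reset distribution with bounded pushforward concentrability. Like us, they examine a state by rolling out several policies from it. Their bound does not depend on $X$, while Corollary 7 needs no block structure and pays a factor $\log K$.

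Several of our tools are borrowed. The identities of Lemma 2 underlie doubly robust policy evaluation (Uehara et al., 2020) and the reduction from planning to online learning of Cheng et al. (2020). The outer loop is exponential weights with importance-weighted gains (Auer et al., 2002). Replacing a function by one that has the same correlations with a family of tests is known as regularity or multiaccuracy (Trevisan et al., 2009; Hébert-Johnson et al., 2018). Sampling hypotheses to obtain uniform convergence over inputs is used by Moran and Yehudayoff (2016). Hiding latent states behind random labels is a standard device in lower bounds (Sekhari et al., 2021; Krishnamurthy et al., 2025). To our knowledge, the surrogate values over a policy class and the telescoping trades are new.

## 6. Conclusion

If the sparse LP keeps the occupancy measure of one policy in a known finite class feasible, then sampling access suffices to compete with that policy. The number of queries is logarithmic in the number of states, and this dependence is necessary in general. We have not optimized the polynomial factors, and we do not know whether the rate $\varepsilon^{-4}$ can be improved. Our planner also enumerates all candidates and tests. It remains open whether the same guarantee can be reached with polynomially many calls to optimization oracles over policies and states.

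## Appendix A. Remaining proofs

### A.1 Proofs of Corollaries 6 and 7

**Proof of Corollary 6** Let $\kappa=\varepsilon/(16H^2)$. Round $\theta$ to a $\kappa$-net of its ball, and round each feature vector to a $(\kappa/\Theta)$-net of the unit ball. Both nets can be chosen with at most $(3\Theta/\kappa)^d$ points. The class $\Pi$ of rounded policies satisfies
$$|\Pi|\le(3\Theta/\kappa)^d\qquad\text{and}\qquad K\le A(3\Theta/\kappa)^{Ad},$$
because the function $\pi\mapsto\pi(a|x)$ is determined by $a$ and the $A$ rounded feature vectors at $x$.

Rounding changes each logit by at most $2\kappa$, and hence each action distribution by at most $4\kappa$ in $\ell_1$. For two policies this close, (1) gives
$$\|u^\pi-u^{\pi'}\|_1\le4\kappa+\gamma\|u^\pi-u^{\pi'}\|_1 .$$
So $J$ and $\zeta$ each change by at most $4\kappa H$, and $J-\gamma H\zeta$ changes by at most $4\kappa H^2=\varepsilon/4$. Apply Theorem 3 to $\Pi$ with accuracy $\varepsilon/2$. Restoring the unrounded features in the output costs at most another $\varepsilon/4$. ■

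**Proof of Corollary 7** Let $\beta=P^\mathsf{T}u^\pi$ and
$$\widehat\beta=\frac1m\sum_{i=1}^m\frac{u^\pi(z_i)}{\xi(z_i)}\,\nu_i .$$
Each coordinate $\widehat\beta(x)$ has mean $\beta(x)$ and variance at most $CC'\nu(x)\beta(x)/m$. By Cauchy–Schwarz, $\mathbb E\|\widehat\beta-\beta\|_1\le\sqrt{CC'/m}$.

Normalizing $\widehat\beta$ gives a mixture of the $\nu_i$ and moves it by at most $\|\widehat\beta-\beta\|_1$. Hence $\zeta(\pi)\le2\|\widehat\beta-\beta\|_1$, which also holds when $\widehat\beta=0$. Thus $H\,\mathbb E[\zeta(\pi)]\le\varepsilon$, and we apply Theorem 3 conditionally on the core pairs. ■

### A.2 The hard families

**Tickets.** A *word* is an element of $\{0,1\}^s$, and $k$ denotes a secret word. For $0\le j\le s$, we define a set $\mathcal G_j$ of functions from words to $\{-1,1\}$:

- In the first family, $\mathcal G_j$ contains all functions of the first $j$ letters.
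- In the second family, $\mathcal G_j$ contains the signed parities $w\mapsto\pm(-1)^{\sum_{i\in I}w_i}$ with $I\subseteq\{1,\dots,j\}$.

Let $U_j$ be uniform on $\mathcal G_j$, and let $U_j^k$ be $U_j$ conditioned on $G(k)=1$. Write $G_{j\to b}$ for the function $G$ with its $j$-th argument frozen to $b$. Both families have three properties:

- **(P1)** $U_j$ is invariant under negation.
- **(P2)** If $j\ge1$ and $G\sim U_j^k$, then $G_{j\to k_j}\sim U_{j-1}^k$.
- **(P3)** If a fixed prefix is substituted into $G\sim U_j$, the law of the remaining function depends on the prefix only through its length.

A *ticket* is an element of $\mathcal G_s$, the zero function $\mathbf 0$, or a *fine* $F_{j,b}(w)=-\mathbb I_{\{w_j\ne b\}}$.

**One round.** A round takes $s+1$ steps, with actions in $\{0,1\}$. It starts with a freshly drawn *offer*. An offer consists of a uniform index $j\in\{0,\dots,s\}$ and, if $j\ge1$, a function $G\sim U_j$ and an independent uniform bit $b$. The agent sees the offer and takes an action. A ticket $F$ is then drawn as follows.

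| Offer | Action | Ticket |
|---|---|---|
| $j=0$ | either | a *prize ticket* drawn from $U_s^k$ with probability $\frac1{16}$, and otherwise $\mathbf 0$ |
| $j\ge1$ | $0$ | $-G,\ G,\ \mathbf 0$ with probabilities $\frac14,\frac14,\frac12$ |
| $j\ge1$ | $1$ | $-G,\ G_{j\to b},\ F_{j,b}$ with probabilities $\frac14,\frac14,\frac12$ |

The next $s$ actions spell a word $w$, and the *payoff* of the round is $F(w)$.

The policy $\pi_k$ answers an offer with action $1$ exactly when $j\ge1$, $b=k_j$ and $G(k)=1$. It always spells $k$. Let $\mu_s=1/(16(s+1))$.

**Lemma 9** *(i) For any offer with $j\ge1$, any action and any fixed word $w$, we have $\mathbb E[F(w)]\le0$.*

*(ii) Under $\pi_k$, the ticket has law*
$$\frac1{s+1}\Big(\frac1{16}\delta_{\mathbf 1}+\frac{15+6s}{16}\delta_{\mathbf 0}+\frac12\sum_{j=1}^sU_j+\frac18\sum_{j=1}^s\delta_{F_{j,k_j}}\Big). \tag{8}$$
*In particular, the payoff of $\pi_k$ has mean $\mu_s$, and its law does not depend on $k$.*

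**Proof** (i) The mean is $0$ for action $0$. For action $1$ it equals
$$\tfrac14\big(G_{j\to b}(w)-G(w)\big)-\tfrac12\mathbb I_{\{w_j\ne b\}},$$
which is zero if $w_j=b$ and at most zero otherwise.

(ii) Condition on an index $j\ge1$. By (P1), always taking action $0$ would give the law $\frac12U_j+\frac12\delta_{\mathbf 0}$. The policy takes action $1$ with probability $\frac14$, and on that event $b=k_j$ and $G\sim U_j^k$. By (P2), the law of its ticket is
$$\tfrac12U_j+\tfrac38\delta_{\mathbf 0}+\tfrac18\delta_{F_{j,k_j}}+\tfrac1{16}\big(U_{j-1}^k-U_j^k\big).$$
The index $j=0$ contributes $\frac1{16}U_s^k+\frac{15}{16}\delta_{\mathbf 0}$. When we sum over $j$, the conditioned laws telescope to $\frac1{16}U_0^k=\frac1{16}\delta_{\mathbf 1}$. This proves (8). The last claim follows because $F_{j,k_j}(k)=0$, and $G(k)$ is a uniform sign under each $U_j$. ■

**The latent MDP.** Set
$$R=2048\,s(s+1)^2,\qquad L=(R+1)(s+1),\qquad\gamma=1-\frac1{10L},$$
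so that $H=O(s^4)$ and $\gamma^L\ge9/10$. The process starts in a fixed state $x_0$ at time $0$ and then plays $R$ rounds. A state inside a round has two parts:

- Its *visible part* is the time, together with the offer if one is being made.
- Its *hidden part* is the *score*, meaning the sum of earlier payoffs. During spelling it also contains the *residual ticket*, which is the function of the remaining letters obtained by substituting the letters spelled so far. Those letters are not stored.

The last transition of round $R$ delivers a *verdict*. If the final score is at least $R\mu_s/2$, the process enters a corridor of $s$ states that leads to the goal. Otherwise it enters the *lock*, a binary tree in which the agent spells one more word. The word $k$ leads to the goal, and all other words lead to a sink. The goal and the sink are absorbing. The reward is $1$ at the goal and $0$ elsewhere.

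The policy $\pi_k$ also spells $k$ in the lock, and takes action $0$ wherever we have not specified otherwise. It reaches the goal at time $L$ with certainty, so $J(\pi_k)=\gamma^L$. By Lemma 9(ii) and Hoeffding's inequality, its probability of entering the lock does not depend on $k$ and is at most
$$\exp(-R\mu_s^2/8)=e^{-s}. \tag{9}$$

**Features and core pairs.** We add unreachable states $\tilde x_0,\dots,\tilde x_s$. All features are standard basis vectors of $\mathbb R^{2s+2}$. Action $b$ has feature $e_{j,b}$ at $\tilde x_j$ for $j\ge1$, and at every state of a round in which letter $j$ is being spelled. Pairs at the goal have feature $e_{\rm goal}$, and all other pairs have feature $e_0$. The core pairs are $(\tilde x_j,b)$ for $j\ge1$ and $b\in\{0,1\}$, together with $(\tilde x_0,0)$ and $(\text{goal},0)$. They form a core set, and $r=\Phi e_{\rm goal}$.

It remains to define the transitions out of the new states. These do not affect $u^*=u^{\pi_k}$ or
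$$\beta=P^\mathsf{T}u^*=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathrm{Law}_{\pi_k}(x_t).$$
Let $\sigma=(1-\gamma)\sum_{\ell=0}^{R-1}\gamma^{\ell(s+1)}$. The measure $u^*$ gives weight $\omega_j=\sigma\gamma^{j+1}\ge0.9\,\sigma$ to the feature $e_{j,k_j}$, weight $0$ to $e_{j,1-k_j}$, and weight $\gamma^L$ to $e_{\rm goal}$.

Under $\pi_k$, the score is independent of the current offer and ticket, and its law does not depend on $k$. Let $\beta_{j,k_j}$ be the part of $\beta$ contributed by the spelling steps of rounds whose ticket is $F_{j,k_j}$. The residual ticket in such a round is the fine until letter $j$ has been spelled, and zero afterwards. So this measure depends on $k$ only through $k_j$, and we have defined both $\beta_{j,0}$ and $\beta_{j,1}$. They put equal mass on each time step, and
$$\|\beta_{j,b}\|_1=\frac{\sigma}{8(s+1)}\sum_{i=1}^s\gamma^i\le\omega_j .$$

Since $\beta(\text{goal})=\gamma^{L-1}\ge\gamma^L$, we can write
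$$\beta=\sum_{j=1}^s\beta_{j,k_j}+\gamma^L\delta_{\rm goal}+\beta',\qquad\beta'\ge0,$$
and we let $\overline\beta=\beta'/\|\beta'\|_1$. By (8) and (P3), the restriction of $\overline\beta$ to states outside the lock does not depend on $k$. All the corridor and lock mass of $\beta$ lies in $\beta'$, so (9) shows that $\overline\beta$ gives the lock probability at most $e^{-s}$. Define
$$P(\cdot|\tilde x_0,b)=\overline\beta,\qquad P(\cdot|\tilde x_j,b)=\frac{\beta_{j,b}}{\omega_j}+\Big(1-\frac{\|\beta_{j,b}\|_1}{\omega_j}\Big)\overline\beta\quad(j\ge1).$$

Let $\widehat P=\Phi W$ agree with $P$ at the core pairs. Then $\widehat P^\mathsf{T}u^*$ equals $\sum_j\beta_{j,k_j}+\gamma^L\delta_{\rm goal}$ plus a multiple of $\overline\beta$. The same is true of $\beta$, and both have total mass one. They are therefore equal, which means that $\Sigma^\mathsf{T}u^*=0$.

The policy $\pi_k$ is optimal. From each state with a time index from which the goal is reachable, it reaches the goal with certainty and as early as possible. At $\tilde x_j$, both actions lead only to such states, with the same distribution of the time index, so both are optimal.

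**Labels.** Finally, we conceal the hidden parts. For a visible part $v$ in round $\ell$, let $\mathcal H_v$ be the set of scores in $\{-(\ell-1),\dots,\ell-1\}$, paired during spelling with all residual tickets on the remaining letters. Let $B=4^s$. The actual states are the pairs $(v,y)$ with a *label* $y\in\{1,\dots,B|\mathcal H_v|\}$. A secret $B$-to-one map $\psi_v$ sends labels to hidden parts. A transition draws the next latent state and then a uniformly random label of that state. We call these states *labeled*, and we leave all other states unchanged.

A member of the family is specified by $k$ and $\psi=(\psi_v)_v$. The features, the rewards and the class $\Pi=\{\pi_k:k\in\{0,1\}^s\}$ are the same for all members. The optimality of $\pi_k$ and the identity $\Sigma^\mathsf{T}u^*=0$ carry over, because the mass of each latent state is spread evenly over its labels. Counting offers and residual tickets gives $\log X=\Theta(2^s)$ in the first family and $X=2^{O(s)}$ in the second.

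### A.3 Proof of Theorem 8

The structural claims were verified in Appendix A.2. To prove (a) and (b), draw $k$ and $\psi$ uniformly and independently. The return is zero unless the controlled trajectory is at the goal at time $L$, so it suffices to bound the probability of that event by $1/5$.

By Markov's inequality, the planner makes more than $2^s/50$ queries with probability at most $1/10$. We stop it if it tries to. Counting the first $L$ steps of the controlled trajectory as well, the experiment then has at most $q=2^s/40$ transitions, provided that $s$ is large enough. The *transcript* is everything the planner does and observes.

**Step 1: removing the labels.** Call a labeled state *touched* once it has been the source or the result of a transition. At most $2q$ states are ever touched. Given $k$, the transcript so far and the hidden parts of the touched states, $\psi$ is uniform among the $B$-to-one maps that agree with those hidden parts. This has two consequences:

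- If an untouched state is queried, the law of its hidden part is within total variation distance $2q/B$ of uniform.
- A transition to a labeled state returns a touched one with probability at most $2q/B$. Otherwise the label is uniform among the untouched labels for that visible part, whatever the hidden part may be.

The real experiment is therefore within total variation distance $4q^2/B=1/400$ of an *ideal experiment*. In the ideal experiment, an untouched state that is queried gets a uniform hidden part, and every labeled state that is returned gets a uniform untouched label.

The touched states of the ideal experiment form a forest. A *descendant of $x_0$* is a labeled state returned by a transition from $x_0$ or from another descendant of $x_0$. Hidden parts now influence the transcript only through verdicts.

**Step 2: an experiment without the secret.** The *blank experiment* is the ideal experiment with four changes:

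1. Prize tickets are drawn from $U_s$.
2. Every word in the lock leads to the sink.
3. The mass of $\overline\beta$ on the lock is moved to the first corridor state.
4. Every verdict at a descendant of $x_0$ leads to the lock, regardless of the score.

The blank experiment is independent of $k$, and its controlled trajectory never reaches the goal.

We couple the two experiments by using the same randomness, with the following treatment of prize tickets. In the first family, we obtain a draw from $U_s^k$ by overwriting entry $k$ of a draw from $U_s$ with $1$.

In the second family, a trajectory planner leaves each labeled state at most once. Each prize ticket is thus evaluated at no more than one word $w$, and nothing observed before that evaluation depends on the ticket. We may therefore draw its payoff at the time of evaluation. For $w\ne k$ the payoff is a uniform sign under both $U_s$ and $U_s^k$, and we use the same sign in both experiments.

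In either family, the transcripts and scores of the two experiments agree until one of the following events occurs:

- **(A)** A transition completes the word $k$, either on a prize ticket or in the lock.
- **(B)** A draw from $\overline\beta$ in the ideal experiment falls in the lock.
- **(C)** At a verdict for a descendant of $x_0$, the score in the blank experiment is at least $R\mu_s/2$.

**Step 3: bounding the three events.** Each transition completes at most one word, and the blank experiment is independent of $k$. Hence (A) has probability at most $q2^{-s}$. Event (B) has probability at most $qe^{-s}$.

For (C), note that the transcript of the blank experiment does not depend on the tickets drawn at descendants of $x_0$. We may therefore draw those tickets after fixing the transcript. The transcript determines the offers, actions and words along the path from $x_0$ to any given verdict. The $R$ payoffs on that path are then independent and lie in $[-1,1]$. Their means are nonpositive, by Lemma 9(i) for offers with $j\ge1$ and by (P1) for offers with $j=0$. By Hoeffding's inequality, their sum reaches $R\mu_s/2$ with probability at most $\exp(-R\mu_s^2/8)=e^{-s}$. There are at most $q$ verdicts, so (C) has probability at most $qe^{-s}$.

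Altogether, the controlled trajectory of the original planner reaches the goal with probability at most
$$\frac1{10}+\frac1{400}+3q2^{-s}=\frac1{10}+\frac1{400}+\frac3{40}<\frac15 .$$
This is an average over $(k,\psi)$, so the bound holds for some member of the family. ■
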